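# Strong control of false discovery rates simultaneously over a range of levels: a finite sample inequality with the optimal constant

Claude

*Autonomous unpublished manuscript*

**Summary.** Storey, Taylor and Siegmund proved that their adaptive step-up procedure controls the false discovery rate (FDR) in finite samples at one level fixed in advance. We extend that theorem, under the same independence assumption and for the same rejection sets, to an interval of levels $[\alpha_1,\alpha_2]$ from which the level may be picked in any way after seeing the data. Once the levels are multiplied by an explicit statistic $K$, the expected supremum of the ratio of the false discovery proportion to the level is at most 1. The original theorem is a special case. If the procedure makes $R_1$ and $R_2$ rejections at the ends of the interval, and these numbers are large, then

$$K\approx 1+\left\{\frac{2}{\pi}\left(\frac1{\alpha_1R_1}-\frac1{\alpha_2R_2}\right)\right\}^{1/2}.$$

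This involves neither the number of tests nor a logarithmic factor. We show that the constant is the best possible, for both dense and sparse alternatives, and that no fixed envelope for the false discoveries attains even this order at two different degrees of sparsity. The proof rests on a correlation inequality for the record times of an empirical process.

*Keywords*: Ballot theorem; Data-dependent levels; Multiple comparisons; $Q$-values; Simultaneous inference

## 1. Introduction

An FDR guarantee normally refers to a level that is chosen before the experiment. In exploratory work it is common to inspect the discoveries at several levels and then report the most useful list. This paper determines how much the reported level must be raised to allow for that choice.

Let $p_1,\dots,p_m$ be $p$-values, of which $m_0$ belong to true null hypotheses. Write

$$V(t)=\#\{\text{null }p_i:p_i\le t\},\qquad R(t)=\#\{p_i:p_i\le t\},\qquad W(t)=m-R(t).$$

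The false discovery proportion at threshold $t$ is $\mathrm{FDP}(t)=V(t)/\{R(t)\vee1\}$, and $\mathrm{FDP}(D)$ is defined similarly for any rejection set $D$. Its expectation is the FDR of Benjamini and Hochberg (1995). For a fixed $\lambda\in(0,1)$, Storey *et al.* (2004) use

$$\hat m_0=\frac{W(\lambda)+1}{1-\lambda},\qquad \widehat{\mathrm{FDR}}(t)=\frac{\hat m_0t}{R(t)\vee1},\qquad t_\alpha=\max\{t\le\lambda:\widehat{\mathrm{FDR}}(t)\le\alpha\}, \tag{1}$$

and reject when $p_i\le t_\alpha$. Their theorem 3 states that, under independence,

$$E[\mathrm{FDP}(t_\alpha)/\alpha]\le1-\lambda^{m_0} \tag{2}$$

for each fixed $\alpha$. Their theorems 6 and 7 treat many thresholds at once, but only as $m\to\infty$ and for thresholds bounded away from 0.

We seek a statistic $K$, as close to 1 as possible, such that for every $m$

$$E\left[\sup_{\alpha_1\le\alpha\le\alpha_2}\frac{\mathrm{FDP}(t_\alpha)}{K\alpha}\right]\le1. \tag{3}$$

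An analyst may then select any $\hat\alpha\in[\alpha_1,\alpha_2]$ and report the level $K\hat\alpha$. This criterion for *post hoc* levels comes from Grünwald (2024) and Koning (2025). It has been applied to the FDR, for methods based on $e$-values, by Xu *et al.* (2025), Zhu and Simeone (2026) and Vovk (2026).

Many refinements of inequality (2) keep the level fixed. They remove the restriction $t\le\lambda$ (Benjamini *et al.*, 2006), choose $\lambda$ from the data (MacDonald *et al.*, 2019; Gao, 2025; Gao and Roquain, 2026) or enlarge the rejection set slightly (Ignatiadis *et al.*, 2026). Gao (2026) does allow a data-dependent level, and controls the FDR conditionally on it. There the level must be computed from a masked pool of real and synthetic $p$-values, and the rejections are randomized.

The established way to permit an arbitrary choice is an envelope for the whole process $V$ (Genovese and Wasserman, 2004; Katsevich and Ramdas, 2020; Meah *et al.*, 2023; Song *et al.*, 2026). Integrating the tail bound of such an envelope gives a statement like inequality (3). The envelope of Katsevich and Ramdas exceeds $mt$ by a constant factor. Meah *et al.* obtain a factor that tends to 1, with an iterated logarithm in the remainder.

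Theorem 1 below proves inequality (3) without an envelope and contains inequality (2). It charges only for the *observed* interval of thresholds $[t_{\alpha_1},t_{\alpha_2}]$, and to first order it charges no more than if that interval had been known beforehand. Theorem 2 bounds $K$ for every data set. Theorem 3 shows that the leading constant cannot be reduced, even with knowledge of the model. Proposition 1 shows that no fixed envelope can match the order of this bound across different degrees of sparsity.

Section 2 states the procedure and these results, and Section 3 gives some numerical values. Finite sample proofs are in Section 4 and large sample proofs are in Section 5. Section 6 treats a data-driven $\lambda$, and Section 7 discusses the scope of the results.

## 2. Procedure proposed and main results

We make the following assumption throughout.

*Assumption 1.* The null $p$-values are independent of one another and of the vector of alternative $p$-values. Each null $p$-value satisfies $\Pr(p_i\le ut)\le u\Pr(p_i\le t)$ for all $u,t\in[0,1]$.

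The last condition is the uniform validity of Zhao *et al.* (2019), and it holds for the uniform null $p$-values of Storey *et al.* (2004). Independence from the alternatives is implicit in the martingale proof of inequality (2); see Su (2018) for what can happen without it. The alternative $p$-values may have any joint distribution.

### 2.1. Strong control holds simultaneously over a range of levels

Let $b(j;n,u)=\binom nj u^j(1-u)^{n-j}$. For an integer $n\ge1$ and $0<\delta\le1$, define

$$r_n(u)=b(\lfloor nu\rfloor;n-1,u),\qquad A_n(\delta)=\int_\delta^1 r_n(u)\,\frac{du}{u}.$$

The procedure is as follows.

*Step 1*: before seeing the data, fix $\lambda$, levels $0<\alpha_1\le\alpha_2<1$ and an integer $k\ge1$.

*Step 2*: for $j=1,2$, compute $T_j=t_{\alpha_j}$ and $x_j=\hat m_0T_j$.

*Step 3*: put

$$z=\frac{W(\lambda)+k}{1-\lambda}\,T_2+k\mathbf 1_{\{k\ge2\}},\qquad \nu=1\vee\lfloor(1-1/k)z\rfloor,\qquad K=\frac z{x_2}\exp\{A_\nu(x_1/x_2)\}.$$

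*Step 4*: choose any $\alpha\in[\alpha_1,\alpha_2]$, reject when $p_i\le t_\alpha$, and report the level $K\alpha$.

Since $R$ is non-decreasing, the maximum in expression (1) is attained and is positive. Moreover,

$$t_\alpha=\lambda\qquad\text{or}\qquad \hat m_0t_\alpha=\alpha\{R(t_\alpha)\vee1\}. \tag{4}$$

Thus $x_j$ is ordinarily $\alpha_j$ times the number of rejections at level $\alpha_j$.

**Theorem 1.** Under assumption 1, for every $m$,

$$E\left[\sup_{\alpha_1\le\alpha\le\alpha_2}\frac{\mathrm{FDP}(t_\alpha)}{K\alpha}\right]\le E\left[\sup_{T_1\le t\le T_2}\frac{\mathrm{FDP}(t)}{K\,\widehat{\mathrm{FDR}}(t)}\right]\le1-\frac1k\Pr\{\mathrm{binomial}(m_0,1-\lambda)<k\}.$$

If $k=1$ and $\alpha_1=\alpha_2$, then $K=1$ and the right-hand side is $1-\lambda^{m_0}$. This is exactly inequality (2). The following immediate consequence indexes the rejection sets by the reported level.

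**Corollary 1.** Let $D_\beta=\{i:p_i\le t_{(\beta/K)\wedge\alpha_2}\}$ if $\beta\ge K\alpha_1$, and let $D_\beta$ be empty otherwise. Then $E[\sup_{\beta>0}\mathrm{FDP}(D_\beta)/\beta]\le1$. In particular, each $D_\beta$ has FDR at most $\beta$.

*Remark 1.* The proof of the second inequality in theorem 1 also applies with $T_2=\lambda$, which covers all levels above $\alpha_1$. It also applies with $T_1$ replaced by $T_1\vee(T_2\wedge a/\hat m_0)$ for a fixed $a>0$, which limits $K$ when there are few rejections at level $\alpha_1$. Any $t<T_1$ can be added to the supremum with reported level $Kx_1/\{R(t)\vee1\}$, because $V(t)\le V(T_1)$.

### 2.2. $K$ is bounded in terms of the numbers of rejections

Put $\Delta=(1/x_1-1/x_2)^{1/2}$.

**Theorem 2.** There is an absolute constant $C$ such that, for all $k\ge2$ and all data,

$$0\le\log K\le\left(\frac k{k-1}\right)^{1/2}\min\left\{\Delta,\ \left(\frac2\pi\right)^{1/2}\Delta+\frac C{x_1}\right\}+\frac{k}{(1-\lambda)x_2}.$$

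The choice $k=2$ already gives $K=1+O(x_1^{-1/2})$ as $x_1\to\infty$, however large $m$ may be. A larger $k$ brings the leading coefficient arbitrarily close to $(2/\pi)^{1/2}$.

### 2.3. The constant $(2/\pi)^{1/2}$ cannot be improved

Fix $\alpha_1<\alpha_2$ and consider a sequence of models with the following properties.

(a) All $p$-values are independent, the null $p$-values are uniform and each alternative $p$-value has a concave distribution function on $[0,1]$.

(b) There are numbers $\rho=\rho_m\to\infty$ and $u^*>0$ such that $\rho u^*/m_0\le\lambda$ and

$$\frac{E[R(\rho u/m_0)]}{\rho u}\to h(u),\qquad 0<u\le u^*,$$

where $h$ is continuous and strictly decreasing, $h(0+)>1/\alpha_1$ and $h(u^*)<1/\alpha_2$.

(c) The expected number of alternative $p$-values above $\lambda$ is $o(m_0\rho^{-1/2})$.

Here $\rho$ is the order of the number of rejections. It may be proportional to $m$ or grow arbitrarily slowly. Condition (c) makes the bias of $\hat m_0$ negligible, and it follows from condition (b) when $m-m_0=o(m^{2/3})$.

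One example is the Dirac–uniform model, in which all $m_1=m-m_0$ alternative $p$-values equal 0. If $m_1\to\infty$ and $\limsup m_1/m_0<\lambda(1-\alpha_2)/\alpha_2$, the conditions hold with $\rho=m_1$ and $h(u)=1+1/u$.

Let $u_\alpha=h^{-1}(1/\alpha)$ and

$$\gamma=\left\{\frac2\pi\left(\frac1{u_{\alpha_1}}-\frac1{u_{\alpha_2}}\right)\right\}^{1/2}.$$

**Theorem 3.** Suppose that conditions (a)–(c) hold.

(i) For fixed $k\ge2$, $\limsup\rho^{1/2}(E[K]-1)\le\{k/(k-1)\}^{1/2}\gamma$. If $k\to\infty$ and $k=o(\rho^{1/2})$, then $\rho^{1/2}(E[K]-1)\to\gamma$.

(ii) Let $K'$ be any positive random variable that satisfies inequality (3) in these models. It may depend on the model and on which hypotheses are true. Then

$$\liminf\rho^{1/2}(E[K']-1)\ge\gamma.$$

(iii) In the Dirac–uniform model the same lower bound holds for arbitrary, possibly randomized, rejection sets $D'_\alpha$ such that $|D'_\alpha|\ge R(t_\alpha)$ for all $\alpha\in[\alpha_1,\alpha_2]$ and $E[\sup_\alpha\mathrm{FDP}(D'_\alpha)/(K'\alpha)]\le1$.

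Part (ii) holds along each sequence of models separately. Part (iii) shows that changing the rejection sets cannot improve the constant in a guarantee that, like theorem 2, holds for all data.

### 2.4. A fixed envelope cannot match $K$

An envelope method reports the level $g(t)/\{R(t)\vee1\}$ for a non-random function $g$. It is valid for all thresholds in the sense of inequality (3) if $E[\sup_tV(t)/g(t)]\le1$.

**Proposition 1.** Suppose that non-random positive functions $g_m$ satisfy $E[\sup_{0<t\le1}V(t)/g_m(t)]\le1$ when all $m$ $p$-values are null, independent and uniform. Let $t=t_m$ and $t'=t'_m$ in $(0,1]$ satisfy $mt\to\infty$ and $t'/t\to\infty$. Then the sequences

$$\frac{g_m(t)-mt}{(mt)^{1/2}}\qquad\text{and}\qquad\frac{g_m(t')-mt'}{(mt')^{1/2}}$$

cannot both be bounded above.

In contrast, theorem 2 with $k=2$ gives $K\hat m_0t-\hat m_0t=O\{(\hat m_0t)^{1/2}\}$ on $[T_1,T_2]$ whenever $x_1\ge1$ and $x_2/x_1$ is bounded, wherever that interval happens to fall.

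## 3. Numerical illustration

Table 1 evaluates the bound of theorem 2, using the first term of the minimum, for $[\alpha_1,\alpha_2]=[0.05,0.10]$, $\lambda=0.5$, $k=4$ and $T_2<\lambda$. The entries are values of formulae and involve no simulation. They hold for every $m$.

**Table 1.** Size of the correction

| $R(T_1)$ | $R(T_2)$ | Upper bound on $K$ | First-order value $1+(2/\pi)^{1/2}\Delta$ |
|---|---|---|---|
| 500 | 1000 | 1.324 | 1.138 |
| 2000 | 4000 | 1.128 | 1.069 |
| 20000 | 40000 | 1.035 | 1.022 |

## 4. Finite sample proofs

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, where $n\ge1$. Define

$$N(t)=\#\{i:U_i\le t\},\qquad M(t)=\sup_{t\le u\le1}\frac{N(u)}u,\qquad X(t)=\frac{N(t)}t\,\mathbf 1_{\{N(t)/t=M(t)>n\}}.$$

Thus $X(t)$ is non-zero when $N(t)/t$ sets a record, with time running backwards.

Put $U_{(0)}=0$ and $U_{(n+1)}=1$. Between $U_{(i)}$ and $U_{(i+1)}$ we have $M(t)=\max\{i/t,M(U_{(i+1)})\}$. Hence $M$ is continuous, with derivative $-X(t)/t$ except at finitely many points, and

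$$M(t)=n+\int_t^1X(s)\,\frac{ds}s. \tag{5}$$

We use two classical facts. The first is Daniels's (1945) form of the ballot theorem: for $c\ge n$,

$$\Pr\{N(u)\le cu\text{ for all }u\in[0,1]\}=1-n/c. \tag{6}$$

The second is the elementary identity behind de Moivre's formula for the binomial mean deviation (see Diaconis and Zabell (1991)):

$$\frac{l-vq}{1-q}\,b(l;v,q)=l\,b(l;v,q)-(l+1)\,b(l+1;v,q). \tag{7}$$

**Lemma 1.** Let $0<t<u$ and $y>0$, and let $N'$ be the counting function of $v\ge1$ independent uniform points on $(0,u)$. Then

$$E\left[N'(t);\ \frac{N'(t)}t>y,\ \frac{N'(s)}s\le\frac{N'(t)}t\text{ for all }s\in[t,u]\right]=\psi(t/u),$$

where $\psi(q)=j\,b(j;v,q)$ with $j=\lfloor ty\vee vq\rfloor+1$. For fixed $v$ and $ty$, the function $\psi$ is non-decreasing on $(0,1)$.

*Proof.* Put $q=t/u$ and condition on $N'(t)=l>ty$. The other $v-l$ points are uniform on $(t,u)$, and the requirement is that $N'(s)-l\le l(s-t)/t$ on $[t,u]$. This is impossible if $l<vq$. Otherwise equation (6), with $c=l(1-q)/q$, shows that it has probability $(l-vq)/\{l(1-q)\}$. The expectation is therefore

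$$\sum_{l\ge j}\frac{l-vq}{1-q}\,b(l;v,q),$$

which telescopes to $\psi(q)$ by equation (7).

On an interval where $j$ is constant we have $q<j/v$, so $b(j;v,q)$ is non-decreasing in $q$. The index changes from $j$ to $j+1$ only at $vq=j$, and equation (7) shows that $\psi$ is continuous there. □

Taking $u=1$ and $v=y=n$ gives

$$E[X(t)]=n\,r_n(t). \tag{8}$$

The next lemma is the key step. It resembles Harris's (1960) inequality, but that inequality does not apply, because $X(t)$ is not monotone in the $U_i$.

**Lemma 2.** If the indicator of an event $\mathcal E$ is non-decreasing in each $U_i$, then, for $0<t<1$,

$$E[X(t)\mathbf 1_{\mathcal E}]\le n\,r_n(t)\Pr(\mathcal E).$$

*Proof.* Let $Q$ be the probability measure with density $X(t)/E[X(t)]$. We reveal the order statistics from the largest to the smallest. Fix $i$, let $\mathcal G$ be generated by $U_{(i+1)},\dots,U_{(n)}$, and write $w=U_{(i+1)}$. We claim that

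$$E[X(t)\mid\mathcal G,\,U_{(i)}\le u]\ge E[X(t)\mid\mathcal G],\qquad 0<u\le w. \tag{9}$$

If $w\le t$, then $X(t)$ is determined by $\mathcal G$ and there is equality. Suppose that $w>t$ and put $y=M(w)$, which is $\mathcal G$-measurable. We ignore the null event that some $tl/U_{(l)}$ is an integer.

First let $t<u\le w$. Given $\mathcal G$ and $U_{(i)}\le u$, the lowest $i$ points form a uniform sample from $(0,u)$. Also $N(s)/s\le N(u)/u$ for $u\le s<w$. By lemma 1 with $v=i$, the left-hand side of inequality (9) is $\psi(t/u)/t$ and the right-hand side is $\psi(t/w)/t$. The claim follows because $\psi$ is non-decreasing.

Next let $u\le t$. Then $U_{(i)}\le u$ forces $X(t)=(i/t)\mathbf 1_{\{i/t>y\}}$, which is the largest value that $X(t)$ can take given $\mathcal G$. This proves inequality (9).

By Bayes's formula, $Q$-almost surely,

$$Q(U_{(i)}\le u\mid\mathcal G)\ge(u/w)^i,\qquad 0<u\le w.$$

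Take independent uniform variables $\xi_n,\dots,\xi_1$. Generate order statistics $U'_{(n)},\dots,U'_{(1)}$ with law $Q$ by applying the successive conditional quantile functions to them. The last display gives $U'_{(i)}\le U'_{(i+1)}\xi_i^{1/i}$. The recursion $U''_{(i)}=U''_{(i+1)}\xi_i^{1/i}$, started from 1, generates ordinary uniform order statistics. By induction $U'_{(i)}\le U''_{(i)}$ for all $i$.

Both measures are exchangeable, so we may replace $\mathbf 1_{\mathcal E}$ by its average over permutations of the coordinates. That average is a non-decreasing function of the order statistics. Hence $Q(\mathcal E)\le\Pr(\mathcal E)$, and equation (8) completes the proof. □

Equations (5) and (8) identify $A_n$:

$$E[M(\delta)]=n\{1+A_n(\delta)\}. \tag{10}$$

This is an analogue of the formula for the expected maximum of a random walk (Spitzer, 1956), and the underlying crossing probabilities are classical (Dempster, 1959). Lemma 2 is what allows $\delta$ to be replaced by a function of the same sample.

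**Lemma 3.** Let $\tau=\tau(U_1,\dots,U_n)\le1$ be non-increasing in each argument and bounded away from 0. For every integer $\nu\ge1$,

$$E[M(\tau)\exp\{-A_\nu(\tau)\}]\le n\vee\nu.$$

*Proof.* By equation (10),

$$nA_n(\delta)=E\left[\sup_{\delta\le u\le1}\sum_{i=1}^n\left(\frac{\mathbf 1_{\{U_i\le u\}}}u-1\right)\right].$$

The summands are independent and centred, so Jensen's inequality shows that $nA_n(\delta)$ is non-decreasing in $n$. The mean of $n+1$ summands is the average of the leave-one-out means, so convexity of the supremum shows that $A_n(\delta)$ is non-increasing in $n$. With $c=n\vee\nu$, these two facts give

$$\int_\delta^1\{n\,r_n(s)-c\,r_\nu(s)\}\frac{ds}s=nA_n(\delta)-cA_\nu(\delta)\le0,\qquad 0<\delta\le1. \tag{11}$$

Let $L(t)=M(t)+c-n$, so that $L\ge M$ and $L\ge c$. By equation (5) and the product rule,

$$L(\tau)e^{-A_\nu(\tau)}=c+\int_\tau^1e^{-A_\nu(s)}\{X(s)-L(s)r_\nu(s)\}\frac{ds}s .$$

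Replace $L(s)$ by its lower bound $c$, take expectations and apply lemma 2 to the event $\{\tau<s\}$. We obtain

$$E[M(\tau)e^{-A_\nu(\tau)}]\le c+\int_0^1\omega(s)\{n\,r_n(s)-c\,r_\nu(s)\}\frac{ds}s,\qquad \omega(s)=\Pr(\tau<s)\,e^{-A_\nu(s)}.$$

The function $\omega$ is non-negative and non-decreasing, and it vanishes near 0. Almost everywhere it is therefore a positive mixture of indicators of intervals $(\delta,1]$. The integral is at most 0 by inequality (11). □

### 4.1. Proof of theorem 1

The first inequality holds because $T_1\le t_\alpha\le T_2$ and $\widehat{\mathrm{FDR}}(t_\alpha)\le\alpha$. It remains to bound the expectation of

$$S=\sup_{T_1\le t\le T_2}\frac{V(t)}{K\hat m_0t}.$$

Let $\mathcal F_s$ be generated by the alternative $p$-values and by $p_i\vee s$ for null $i$. These $\sigma$-fields increase as $s$ decreases, and they determine $R(t)$ and $V(t)$ for $t\ge s$. By equation (4), $T_2$ takes values in a finite non-random set, and $\{T_2=s\}\in\mathcal F_s$.

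We first condition on $\mathcal F_s$, on the event $\{T_2=s\}$. This fixes $\hat m_0$, $z$, $\nu$ and $n=V(s)$. If $n=0$, then $S=0$.

Otherwise the $n$ null $p$-values that are at most $s$ are conditionally independent. By assumption 1, each $p_i/s$ is conditionally stochastically no smaller than a uniform variable. We may thus represent them as $p_i/s=f_i(U_i)$, where the $U_i$ are independent and uniform, $f_i$ is non-decreasing and $f_i(u)\ge u$. Then $V(us)\le N(u)$ for $u\le1$. Furthermore, $\tau=T_1/s=x_1/x_2$ is non-increasing in each $U_i$ and is bounded away from 0. The definition of $K$ gives $S\le z^{-1}M(\tau)e^{-A_\nu(\tau)}$. By lemma 3,

$$E[S\mid\mathcal F_s]\le\frac{n\vee\nu}z\,\mathbf 1_{\{n\ge1\}}\qquad\text{on }\{T_2=s\}. \tag{12}$$

Next write $(n)_k=n(n-1)\cdots(n-k+1)$ and $\tilde x=T_2\{W(\lambda)+k\}/(1-\lambda)$. We claim that

$$\frac{n\vee\nu}z\,\mathbf 1_{\{n\ge1\}}\le1-\frac1k+\frac{(n)_k}{k\,\tilde x^k}. \tag{13}$$

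For $k=1$ both sides equal $n/\tilde x$. For $k\ge2$ we have $z=\tilde x+k$ and $\nu\le(1-1/k)z$, so only the case $n>(1-1/k)z$ needs attention. In that case $n\ge k$ and

$$\frac{n-k+1}n=1-\frac{k-1}n>1-\frac kz=\frac{\tilde x}z .$$

Hence $(n)_k/\tilde x^k\ge(n/z)^k$. The claim follows from the inequality $y\le1-1/k+y^k/k$ for $y\ge0$.

Finally we bound the expectation of $(V(T_2))_k/\tilde x^k$. Here we follow the martingale argument of Storey *et al.* (2004), with $k$-tuples in place of single hypotheses. The variable $(V(s))_k$ counts the ordered $k$-tuples of distinct true null hypotheses whose $p$-values are all at most $s$. By assumption 1, $(V(s))_k/s^k$ is therefore a supermartingale for $\mathcal F_s$ as $s$ decreases. Put $W_0(s)=m_0-V(s)$ and

$$\Phi(s)=\frac{(1-s)^k}{\{W_0(s)+1\}\cdots\{W_0(s)+k\}}.$$

Optional stopping, conditionally on $\mathcal F_\lambda$, and the inequality $W\ge W_0$ give

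$$E\left[\frac{(V(T_2))_k}{\tilde x^k}\right]\le\lambda^{-k}E[(V(\lambda))_k\,\Phi(\lambda)]. \tag{14}$$

This is 0 if $m_0<k$, so suppose that $m_0\ge k$. For $B\sim\mathrm{binomial}(w,\theta)$, shifting the index of summation by $k$ shows that

$$E\left[\frac{\theta^k}{(B+1)\cdots(B+k)}\right]=\frac{\Pr\{\mathrm{binomial}(w+k,\theta)\ge k\}}{(w+1)\cdots(w+k)}. \tag{15}$$

There are $(m_0)_k$ tuples, and each has all its $p$-values in $[0,\lambda]$ with probability at most $\lambda^k$. Given that event, $W_0(\lambda)$ is stochastically at least $\mathrm{binomial}(m_0-k,1-\lambda)$. By equation (15), the right-hand side of inequality (14) is at most $\Pr\{\mathrm{binomial}(m_0,1-\lambda)\ge k\}$. Together with inequalities (12) and (13), this proves the theorem. □

### 4.2. Proof of theorem 2

Write $\sigma^2=nu(1-u)$ and note that

$$\int_\delta^1\frac{du}{u\sigma}=2\left(\frac{1-\delta}{n\delta}\right)^{1/2}.$$

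Summing equation (7) over $l>nu$ gives $\sigma^2r_n(u)=E[\{N(u)-nu\}^+]$, which is at most $\sigma/2$. Therefore

$$A_n(\delta)\le\left(\frac{1-\delta}{n\delta}\right)^{1/2}. \tag{16}$$

For the sharper constant, put $a=\lfloor nu\rfloor+\frac12$ and $a'=n-a$. Then $|nu-a|\le\frac12$ and $a,a'\ge\sigma^2-\frac12$. Uniformly for $\sigma^2\ge2$, Stirling's formula gives

$$\sigma r_n(u)=\frac{1+O(\sigma^{-2})}{(2\pi)^{1/2}}\left(\frac{nu}a\right)^a\left\{\frac{n(1-u)}{a'}\right\}^{a'}=\frac{1+O(\sigma^{-2})}{(2\pi)^{1/2}}.$$

The last step holds because the first-order terms in the logarithms of the two powers cancel. Since also $r_n\le1$, we have $|\sigma r_n(u)-(2\pi)^{-1/2}|\le C_1/(1+\sigma^2)$ for all $n$ and $u$, with an absolute constant $C_1$.

For $u\le\frac12$ we have $\sigma(1+\sigma^2)\ge2\sigma^2\ge nu$. For $u\ge\frac12$ we have $\sigma^2\ge n(1-u)/2$. Hence

$$\int_\delta^1\frac{du}{u\sigma(1+\sigma^2)}\le\frac1{n\delta}+\frac4n\int_0^\infty\frac{dw}{w^{1/2}(1+w)}\le\frac{1+4\pi}{n\delta},$$

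and so, with an absolute constant $C_2$,

$$A_n(\delta)\le\left\{\frac{2(1-\delta)}{\pi n\delta}\right\}^{1/2}+\frac{C_2}{n\delta}. \tag{17}$$

Now take $n=\nu$ and $\delta=x_1/x_2$. Since $z\ge x_2+k$ and $k\ge2$, we have $\nu\ge(1-1/k)x_2$. It follows that $(1-\delta)/(\nu\delta)\le k\Delta^2/(k-1)$ and $\nu\delta\ge x_1/2$. Finally, $x_2\le\lambda\{W(\lambda)+1\}/(1-\lambda)$, so

$$1\le\frac z{x_2}=1+\frac{k-1}{W(\lambda)+1}+\frac k{x_2}\le1+\frac k{(1-\lambda)x_2}. \tag{18}$$

Inequalities (16)–(18) give the result. □

## 5. Large sample proofs

### 5.1. Proof of theorem 3

Put $t(u)=\rho u/m_0$, $\hat u_\alpha=m_0t_\alpha/\rho$ and $\zeta=\rho^{1/2}(\hat m_0/m_0-1)$. Since $\rho=O(m_0)$, conditions (a) and (c) imply that

$$E[\zeta]\to0,\qquad E[\zeta^2]=O(1). \tag{19}$$

We first locate the thresholds. For fixed $\alpha\in[\alpha_1,\alpha_2]$ and small $\varepsilon>0$, we show that

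$$\Pr(|\hat u_\alpha-u_\alpha|>\varepsilon)=O(1/\rho). \tag{20}$$

By independence, $\mathrm{var}\{R(t)\}\le E[R(t)]$. At $u=u_\alpha-\varepsilon$ we have $\alpha h(u)>1$. Chebyshev's inequality and expression (19) then show that $\hat m_0t(u)\le\alpha R\{t(u)\}$, and hence $\hat u_\alpha\ge u$, except with probability $O(1/\rho)$.

For the other direction, put $s_0=t(u_\alpha+\varepsilon)$. There is an $\eta>0$ such that, for large $m$, $\alpha E[R(t)]\le(1-3\eta)m_0t$ at $t=s_0$. By concavity this holds for all $t\ge s_0$, where $R(t)=m$ for $t>1$. With $s_l=(1+\eta)^ls_0$,

$$\sum_{l\ge1}\Pr\{\alpha R(s_l)>(1-2\eta)m_0s_l\}\le\sum_{l\ge1}\frac1{\eta^2m_0s_l}=O(1/\rho).$$

If none of these events occurs and $\hat m_0\ge(1-\eta)m_0$, then monotonicity of $R$ gives $\alpha\{R(t)\vee1\}<\hat m_0t$ for all $t\ge s_0$ and large $m$. This proves equation (20).

We next prove part (ii). Let

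$$Y(\alpha)=\frac{\mathrm{FDP}(t_\alpha)}\alpha,\qquad Z(u)=\rho^{1/2}\left[\frac{V\{t(u)\}}{\rho u}-1\right].$$

The process $Z$ is a centred martingale as $u$ decreases, with variance $1/u-\rho/m_0$. Thus $E[\{Z(u)-Z(u')\}^2]=|1/u-1/u'|$. Doob's inequality and equation (20) show that $Z(\hat u_\alpha)-Z(u_\alpha)\to0$ in probability.

When $\hat u_\alpha<u^*$ we have $t_\alpha<\lambda$, and equation (4) gives

$$Y(\alpha)=\frac{V(t_\alpha)}{\hat m_0t_\alpha}=\frac{1+\rho^{-1/2}Z(\hat u_\alpha)}{1+\rho^{-1/2}\zeta}. \tag{21}$$

Take a finite set $\mathcal A\subset[\alpha_1,\alpha_2]$ that contains $\alpha_2$, and define

$$G=\max_{\alpha\in\mathcal A}Z(u_\alpha)-\zeta,\qquad H=2\rho^{1/2}\left\{\max_{\alpha\in\mathcal A}Y(\alpha)^{1/2}-1\right\}.$$

Then $G$ is bounded in $L^2$, and $H-G\to0$ in probability by equation (21).

Each difference $Z(u_\alpha)-Z(u_{\alpha_2})$ is a sum of independent centred terms that are uniformly $O(\rho^{-1/2})$. By the Lindeberg theorem, these differences converge jointly in distribution to $\mathbb B(1/u_\alpha-1/u_{\alpha_2})$, where $\mathbb B$ is a standard Brownian motion. Since $E[Z(u_{\alpha_2})]=0$ and $E[\zeta]\to0$,

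$$E[G]\to\gamma_{\mathcal A}:=E\left[\max_{\alpha\in\mathcal A}\mathbb B(1/u_\alpha-1/u_{\alpha_2})\right].$$

To transfer this to $H$ we control its negative part, which satisfies $H^-\le2\rho^{1/2}\{1-Y(\alpha_2)\}^+$. For $a\ge0$ and $c>0$ we have $(1-a/c)^+\le|a-1|+|c-1|$. On the event $|\hat u_{\alpha_2}-u_{\alpha_2}|\le\varepsilon$, equation (21) therefore gives

$$H^-\le2\sup_{|u-u_{\alpha_2}|\le\varepsilon}|Z(u)|+2|\zeta|.$$

Off that event, which has a complement of probability $O(1/\rho)$, we use $H^-\le2\rho^{1/2}$. Hence $H^-$ is bounded in $L^2$. It follows that $(G-H)^+$ is uniformly integrable and tends to 0 in probability, so $\liminf E[H]\ge\gamma_{\mathcal A}$.

As $\mathcal A$ increases to a dense set, $\gamma_{\mathcal A}$ increases to the expected maximum of $\mathbb B$ on $[0,1/u_{\alpha_1}-1/u_{\alpha_2}]$, which is $\gamma$. With $Y^*=\sup_\alpha Y(\alpha)$ we conclude that

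$$E[(Y^*)^{1/2}]\ge1+\frac{\gamma-o(1)}{2\rho^{1/2}}.$$

If $E[Y^*/K']\le1$, the Cauchy–Schwarz inequality gives

$$E[K']\ge\left(E[(Y^*)^{1/2}]\right)^2\ge1+\{\gamma-o(1)\}\rho^{-1/2}.$$

This proves part (ii).

In the Dirac–uniform model,

$$\mathrm{FDP}(D'_\alpha)\ge1-\frac{m_1}{|D'_\alpha|}\ge1-\frac{m_1}{R(t_\alpha)}=\mathrm{FDP}(t_\alpha),$$

so part (iii) follows from part (ii).

For part (i), let $k\ge2$ with $k=o(\rho^{1/2})$, and fix $\varepsilon>0$. By expressions (19) and (20), each $x_j/\rho$ lies in any prescribed neighbourhood of $u_{\alpha_j}$ except with probability $O(1/\rho)$. For large $m$, theorem 2 therefore gives

$$\rho^{1/2}(K-1)\le\{k/(k-1)\}^{1/2}\gamma+\varepsilon$$

outside an event of probability $O(1/\rho)$. For all data we have $x_2\ge x_1\ge\alpha_1\wedge\lambda$, so inequalities (16) and (18) give $K=O(k)$. The exceptional event thus contributes $O(k/\rho)=o(\rho^{-1/2})$ to $E[K]$. This proves the upper bounds. The matching lower bound for $k\to\infty$ follows from theorem 1 and part (ii). □

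### 5.2. Proof of proposition 1

Suppose that both sequences are at most $c>0$. Put $x=mt$, $x'=mt'$ and

$$Y=\frac{V(t)}{x+cx^{1/2}},\qquad Y'=\frac{V(t')}{x'+c(x')^{1/2}}.$$

Then

$$1\ge E[Y\vee Y']\ge1+E[(Y-1)^+]-E|Y'-1|.$$

Since $t\to0$ and $x\to\infty$, the variable $x^{1/2}(Y-1)$ is asymptotically normal with mean $-c$ and variance 1. Hence $\liminf x^{1/2}E[(Y-1)^+]>0$. However, $x^{1/2}E|Y'-1|\le(1+c)(x/x')^{1/2}\to0$, which is a contradiction. □

## 6. Choosing $\lambda$ from the data

Theorem 1 extends to stopping rules of the kind studied by Liang and Nettleton (2012), MacDonald *et al.* (2019) and Gao (2025), by the same forward martingale device. Fix a grid $\lambda=\lambda_1<\dots<\lambda_J<1$. Let $\Lambda$ take values in this grid, with each event $\{\Lambda\le\lambda_j\}$ determined by $R(t)$ for $\lambda\le t\le\lambda_j$.

**Corollary 2.** Suppose in addition that the null $p$-values are uniform. Theorem 1 remains true when $W(\lambda)$ and $1-\lambda$ are replaced by $W(\Lambda)$ and $1-\Lambda$ in the definitions of $\hat m_0$ and $z$, with thresholds still restricted to $[0,\lambda]$.

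*Proof.* The variable $\Lambda$ is $\mathcal F_\lambda$-measurable, so the argument of Section 4.1 yields inequality (14) with $\Phi(\Lambda)$ in place of $\Phi(\lambda)$.

Consider the increasing filtration that at time $s$ is generated by the alternative $p$-values and by $V(u)$ for $u\le s$. Given the past at $s$, we have $W_0(s')\sim\mathrm{binomial}\{W_0(s),(1-s')/(1-s)\}$ for $s'>s$. By equation (15), $\Phi$ is a supermartingale. Since $\Lambda\ge\lambda$ is a stopping time,

$$E[(V(\lambda))_k\Phi(\Lambda)]\le E[(V(\lambda))_k\Phi(\lambda)].$$

The rest of the proof is unchanged. □

## 7. Discussion

The rejection sets of Storey *et al.* (2004) can be examined over a range of levels, and any one of them reported, with a finite sample guarantee. The cost is governed by the observed numbers of rejections, and its leading term is optimal. No charge is needed for the unknown location of the thresholds. The upper threshold is a backward stopping time, the lower threshold is monotone in the $p$-values, and lemma 2 shows that a monotone rule cannot favour the records of $V(t)/t$.

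The results have three limitations. First, inequality (3) bounds an expected ratio. As Vovk (2026) points out, such a bound does not imply that the expected false discovery proportion is at most the expected reported level. It also does not give the conditional guarantee of Gao (2026). Second, theorem 3 concerns a factor common to all levels, or equivalently the largest factor over the interval. A correction that varies with the level could be smaller at some levels. Third, assumption 1 requires the alternative $p$-values to be independent of the null $p$-values, which envelope methods do not.
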